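# The Limit of Participation Control in Federated ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately feedback can regulate client participation in federated ADMM without destroying convergence. Independent sampling converges on every convex problem for all penalties, but after $T$ rounds it meets the target rates only up to $T^{-1/2}$. The FedBack controller of Cummins, Er and Muehlebach meets them up to $T^{-1}$, but its convergence guarantee requires a large penalty. We determine the trade-off, over convex problems and client-specific penalty matrices. If the root-mean-square error of the participation counts is held below $B$, the smallest achievable worst-case amplification of the optimization error is $\exp(\Theta(T/B^4))$. The optimal rate error is therefore $T^{-3/4}$, up to a logarithm, and a randomized integral controller attains it. At condition number $\kappa$, a count error of order $\kappa^{1/8}$ is necessary for stability and sufficient for accelerated convergence. We also give a deterministic event trigger that has rate error $T^{-2/3}$, up to a logarithm, and matches the convergence rates of random sampling on every run.

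**Keywords:** Federated Learning, ADMM, Participation Control, Fundamental Limits of Feedback, Event-Triggered Communication

## 1. Introduction

In federated learning (McMahan et al., 2017), bandwidth and energy allow each client to take part in only a fraction of the training rounds. The usual way to respect such a budget is to sample clients at random. Sampling is an open-loop policy, and the number of times a client has participated drifts away from its target like a random walk.

Cummins et al. (2025) treat participation as a control problem. Their method, FedBack, combines federated ADMM (Zhou and Li, 2023) with event-triggered communication (Chen et al., 2018; Er et al., 2024) and adjusts the thresholds by integral feedback. They prove that the empirical participation rates approach their targets as $O(1/T)$, and observe that this does not depend on the underlying splitting method. Their convergence theorem covers nonconvex losses, but needs a penalty that dominates the smoothness constants. On convex problems this excludes the small penalties that accelerate ADMM (Giselsson and Boyd, 2017).

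Independent sampling needs no condition on the penalty (Iutzeler et al., 2013; Combettes and Pesquet, 2015). The known guarantees for regular schedules change the method. Cyclic and shuffled updates use vanishing or small steps (Chow et al., 2017), and projective splitting replaces the update altogether (Combettes and Eckstein, 2018). It has remained unclear whether feedback can improve on the regularity of independent sampling while keeping its unconditional convergence.

We show that it can, and by exactly how much. There are three contributions:

i) A randomized integral controller reduces the rate error to $O(T^{-3/4}\sqrt{\log T})$. It retains almost sure convergence and the convergence rates of independent sampling, for every convex problem and all penalties (Thm. 3).

ii) The exponent $3/4$ is optimal. We construct a quadratic consensus problem on which one inequality, valid for every schedule, turns accurate tracking into exponential divergence (Thm. 6). It also applies to controllers that know the solution.

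iii) A deterministic trigger achieves rate error $O(T^{-2/3}\sqrt{\log T})$ and convergence bounds that hold on every run (Thm. 10).

Feedback on sampling probabilities goes back to biased-coin designs (Efron, 1971; Wei, 1978). We use the weighted norm of Iutzeler et al. (2013). The deterministic trigger combines an auxiliary sequence in the manner of Nemirovski et al. (2009) with pessimistic estimators (Raghavan, 1988). To our knowledge, the trade-off and the convergence results for both controllers are new.

Sec. 2 fixes the setting, Sec. 3 describes the controllers, and Sec. 4 analyzes them and proves the limit. Sec. 5 states what remains open. The supporting lemmas are proved in App. A.

## 2. Problem Statement

Let $N\ge2$ clients minimize $\sum_{i=1}^N f_i(\theta)$ over $\mathbb R^d$. Each $f_i$ is closed, proper and convex, and $0\in\sum_i\partial f_i(\omega^*)$ for some $\omega^*$. Client $i$ has a penalty matrix $P_i\succ0$.

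For vectors belonging to client $i$ we write $\langle x_i,y_i\rangle=x_i^\top P_iy_i$. For stacked vectors we sum over $i$, and $|\cdot|$ is the associated norm. The Euclidean norm is $\|\cdot\|$. For positive weights $\pi$, set $|x|_\pi^2=\sum_i|x_i|^2/\pi_i$.

Let $S_i^k\in\{0,1\}$ indicate whether client $i$ participates in round $k$. Federated ADMM is

$$
\begin{aligned}
\omega^k&=\Big(\sum_iP_i\Big)^{-1}\sum_iP_iz_i^k,\qquad
\theta_i^k=\arg\min_\theta f_i(\theta)+\tfrac12|\theta-2\omega^k+z_i^k|^2,\\
z_i^{k+1}&=z_i^k-S_i^kr_i^k,\qquad r_i^k=r_i(z^k):=\omega^k-\theta_i^k .
\end{aligned}\tag{2.1}
$$

For $P_i=\rho I$ this is the update of FedBack with exact local solves, where $z_i$ is the sum of the local primal and dual variables.

The map $I-2r$ is the composition of the reflection in the consensus subspace and the reflected proximal map of the losses. It is therefore nonexpansive (Eckstein and Bertsekas, 1992), which means that

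$$\langle r(z)-r(y),z-y\rangle\ge|r(z)-r(y)|^2.\tag{2.2}$$

The map $r$ has a zero, and the server average of any zero is a minimizer. Fix a zero $z^*$ and a number $\gamma\ge0$ such that

$$\langle r(z),z-z^*\rangle\ge|r(z)|^2+\gamma|z-z^*|^2\quad\text{for all }z.\tag{2.3}$$

The value $\gamma=0$ is always allowed.

An instance is *$\kappa$-conditioned* if each $f_i$ is $\kappa^{-1/2}$-strongly convex and $\kappa^{1/2}$-smooth in the norm of client $i$. For $P_i=\rho I$, this amounts to choosing $\rho$ as the geometric mean of the extreme curvatures. The reflected proximal map is then Lipschitz with constant $\vartheta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ (Giselsson and Boyd, 2017), so (2.3) holds with $\gamma=1/(4\sqrt\kappa)$.

Client $i$ has a target rate $p_i\in(0,1)$, and $\underline p=\min_ip_i$. Its *count error* is

$$q_i^k=\sum_{l<k}(S_i^l-p_i),$$

and $q_i^T/T$ is its *rate error*. A controller selects $S^k$ from an admissible set $\mathcal S$. We consider two regimes.

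- **Capped:** $m=\sum_ip_i$ is an integer, and exactly $m$ clients participate in each round.
- **Free:** $\mathcal S=\{0,1\}^N$, and the rates are not all equal.

Equal rates without a cap pose no problem, since all clients can act together about once every $1/p_1$ rounds.

Throughout, $c$ and $C$ are positive constants that depend only on $N$ and $p$ and may change from line to line. They do not depend on the dimension, the losses or the penalties.

## 3. Federated ADMM with Stable Participation Control

The first controller is an integral law acting on the sampling probabilities. Let $\tau_0\le\tau_1\le\cdots$ be integers, and let epoch $j$ start at round $t_j=\sum_{l<j}\tau_l$. Write $\operatorname{sat}_j$ for the projection onto the Euclidean ball of radius $\tau_j^{3/5}$ about the origin.

> **Algorithm 1: Randomized integral control**
>
> For each epoch $j=0,1,\dots$:
> 1. Set $\pi^j=p-\operatorname{sat}_j(q^{t_j})/\tau_j$.
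> 2. For $t_j\le k<t_{j+1}$, draw $S^k\in\mathcal S$ i.i.d. with mean $\pi^j$ and apply (2.1).

For large $\tau_0$ we have $\pi^j\in(0,1)^N$. In the capped regime $\sum_iq_i^k=0$, so $\sum_i\pi_i^j=m$ and systematic sampling (Madow, 1949) implements the draw. The controller only stores participation counts, and idle clients do no work.

The second controller is deterministic. It uses a positive bound $R\ge|z^0-z^*|_p$, tolerances $B_0\le B_1\le\cdots$, and a decay rate $\ell\ge0$. Let $a=20N^2/\underline p^2$, let $b\ge5$ be a sufficiently large constant depending on $N$ and $p$, and put $h_k=bR^2(1-\ell)^k$. Define

$$
\phi_B(q)=\frac a{B-q}-\frac a{B+q},\qquad
\psi_B(q)=\frac B{(B-q)^2}+\frac B{(B+q)^2},
$$

$$
W_i^k(u,q)=\frac{|u|^2}{p_i\,(3/4-\phi_{B_k}(q))}+h_k\psi_{B_k}(q).
$$

> **Algorithm 2: Deterministic event trigger**
>
> Initialize $u_i^0=0$. In round $k$:
> 1. Set $\bar\phi=0$ (free) or $\bar\phi=\frac1m\sum_ip_i\phi_{B_k}(q_i^k)$ (capped), and $\eta_i=p_i/(4(1-\bar\phi))$.
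> 2. Client $i$ computes $r_i^k$ and $u_i(s)=(1-2\ell)u_i^k-(s-\eta_i)r_i^k$ for $s\in\{0,1\}$.
> 3. Choose $S^k\in\mathcal S$ to minimize $\sum_iW_i^k\big(u_i(S_i),\,q_i^k+S_i-p_i\big)$.
> 4. Apply (2.1) and set $u_i^{k+1}=u_i(S_i^k)$.

In the free regime, step 3 is a local threshold test. In the capped regime, each client reports one scalar and the server takes the best $m$. Alg. 2 saves uploads but not computation, since every client evaluates its residual in every round.

## 4. Theoretical Analysis

We translate the origin so that $z^*=0$.

### 4.1 Global Convergence of Randomized Control

The first lemma recalls the descent property of independent sampling. It also shows that the iterates stay near a deterministic trajectory, with a mean-square deviation controlled by the dissipation.

**Lemma 1 (Independent Sampling).** *Let $S^0,\dots,S^{\tau-1}$ be i.i.d. with mean $\pi\in(0,1]^N$. Then*

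$$\mathbb E\big[|z^{k+1}|_\pi^2\,\big|\,z^k\big]\le|z^k|_\pi^2-|r^k|^2-2\gamma|z^k|^2.\tag{4.1}$$

*Let $\pi'\in(0,1]^N$ satisfy $|\pi_i-\pi_i'|\le\beta\pi'_i$ with $\beta\le1$, and define the mean iteration $y_i^{k+1}=y_i^k-\pi_i'r_i(y^k)$. Then $|y^k|_{\pi'}$ is nonincreasing, and*

$$\mathbb E|z^\tau-y^\tau|_{\pi'}^2\le3|z^0-y^0|_{\pi'}^2+6(1+\tau\beta^2)\sum_{k<\tau}\mathbb E|r^k|^2.\tag{4.2}$$

*Proof.* See App. A.1. ∎

Feedback changes the norm in (4.1) by a relative amount of order $\tau^{-1/2}$ per epoch. The next lemma reduces the resulting loss to order $\tau^{-1}$. This is possible because the correction has nearly zero mean, while (4.2) lets the dissipation absorb its correlation with the iterate.

Let $\mathbb E_j$ denote expectation given the rounds before $t_j$, and put

$$V_j=|z^{t_j}|_p^2,\qquad D_j=|z^{t_j}|_{\pi^j}^2-\mathbb E_j|z^{t_{j+1}}|_{\pi^j}^2,\qquad\chi_j=\min\{1,\gamma\underline p\tau_j\}.$$

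For large $\tau_0$ we have $\beta_j:=\max_i|\pi_i^j-p_i|/p_i\le1/9$, so that

$$\tfrac89|x|_{\pi^j}^2\le|x|_p^2\le\tfrac{10}9|x|_{\pi^j}^2.\tag{4.3}$$

**Lemma 2 (Storage Function).** *Under Alg. 1 with $\tau_0\ge C$, there are random variables $\Psi_j$, determined by the rounds before $t_j$, such that $\Psi_0\le V_0$ and*

$$\tfrac23V_j\le\Psi_j\le2V_je^{C\|q^{t_j}\|/\tau_j},$$

$$\mathbb E_j\Psi_{j+1}\le(1+C/\tau_j)\Psi_j-\max\{D_j/2,\ \chi_j\Psi_j/8\}.$$

*Proof.* See App. A.2. ∎

**Theorem 3 (Tracking and Convergence).** *Run Alg. 1 with $\tau_0\ge C$. For every $j$ and $t_j\le k<t_{j+1}$:*

1. $\mathbb E\exp(\|q^k\|/\sqrt{\tau_j})\le C$. *In particular, $\mathbb E\|q^k\|^2\le C\tau_j$.*
2. $\mathbb E|z^k|_p^2\le2\exp\big(\sum_{l<j}(C/\tau_l-\chi_l/8)\big)\,|z^0|_p^2$.
3. $\sum_{l<t_j}\mathbb E|r^l|^2\le2\exp\big(C\sum_{l<j}1/\tau_l\big)\,|z^0|_p^2$.

*If $\sum_j1/\tau_j<\infty$, then $z^k$ converges almost surely to a zero of $r$, and $\omega^k$ converges to a minimizer.*

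*Proof.* Write

$$q^{t_{j+1}}=e_j+M_j,\qquad e_j=q^{t_j}-\operatorname{sat}_j(q^{t_j}),\qquad M_j=\sum_{t_j\le k<t_{j+1}}(S^k-\pi^j).\tag{4.4}$$

Hoeffding's lemma gives $\mathbb E_j\exp(\|M_j\|/\sqrt{\tau_j})\le C$, and the same bound holds for partial sums. Also, $\|e_j\|=(\|q^{t_j}\|-\tau_j^{3/5})_+$. Hence $X_j=\mathbb E\exp(\|q^{t_j}\|/\sqrt{\tau_j})$ satisfies

$$X_{j+1}\le C\big(1+e^{-\tau_0^{1/10}}X_j\big),$$

and is bounded when $\tau_0$ is large. Since $\|\mathbb E_jq^k\|\le\|q^{t_j}\|$ within epoch $j$, statement 1 follows.

By (4.1) and (4.3), $\mathbb E_j|z^k|_p^2\le\frac54V_j\le2\Psi_j$. Iterating Lemma 2 gives statement 2. The sequence $\mathbb E\Psi_j+\frac12\sum_{l<j}\mathbb ED_l$ grows by a factor of at most $1+C/\tau_j$ at step $j$. By (4.1), $D_l$ bounds the expected sum of squared residuals in epoch $l$, which gives statement 3.

Now assume $\sum_j1/\tau_j<\infty$. Let $\mathbb E^k$ condition on the rounds before $k$. For $t_j\le k\le t_{j+1}$, consider

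$$Z_k=\mathbb E^k\Psi_{j+1}+\tfrac12\big(|z^k|_{\pi^j}^2-\mathbb E^k|z^{t_{j+1}}|_{\pi^j}^2\big).$$

This is a supermartingale within the epoch. It starts below $(1+C/\tau_j)\Psi_j$ and ends at $\Psi_{j+1}$. Moreover, $Z_k\ge|z^k|^2/2$, because $\Psi_{j+1}\ge\frac12|z^{t_{j+1}}|_{\pi^j}^2$. We concatenate the epochs, divide by the products of the factors $1+C/\tau_l$, and apply the maximal inequality:

$$\mathbb P_j\Big(\sup_{k\ge t_j}|z^k-z^*|\ge\epsilon\Big)\le C'\epsilon^{-2}e^{C\|q^{t_j}\|/\tau_j}|z^{t_j}-z^*|^2.\tag{4.5}$$

Here $C'$ depends only on $N$, $p$ and $\sum_j1/\tau_j$. Taking $\gamma=0$ shows that (4.5) holds for every zero $z^*$.

With $j=0$, (4.5) shows that $z^k$ is almost surely bounded. Statement 3 gives $r^k\to0$, so the distance from $z^k$ to the zero set tends to zero almost surely. For each of the finitely many histories before $t_j$, apply (4.5) to the zero nearest $z^{t_j}$. Since $\|q^{t_j}\|/\tau_j\to0$ in probability, the diameter of $\{z^k:k\ge t_j\}$ tends to zero in probability. This diameter is nonincreasing in $j$, so it tends to zero almost surely. ∎

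### 4.2 A Limit on Every Controller

We first construct a linear system in which two clients rotate at the same average speed. Their phase difference records the count error. The coupling is chosen so that each asynchronous step increases the amplitude, and only a large phase difference can dissipate the increase.

**Lemma 4 (Unstable System).** *There are constants $c,C$ with the following property. For every $B\ge1$, there are $A\in\mathbb R^{4N\times4N}$ with $\|I-2A\|^2\le1-B^{-4}/C$ and $x^0\ne0$ such that the iteration*

$$x_i^{k+1}=x_i^k-S_i^k(Ax^k)_i,\qquad x_i^k\in\mathbb R^4,\tag{4.6}$$

*satisfies, for every sequence in $\mathcal S$ and every $T$,*

$$\log\frac{\|x^T\|}{\|x^0\|}\ge\frac c{B^4}\sum_{k<T}\Big(1-\frac{\|q^k\|^2}{2B^2}\Big)-C.$$

*Proof.* See App. A.3. ∎

**Lemma 5 (Realization).** *Let $A\in\mathbb R^{4N\times4N}$ satisfy $\|I-2A\|<\vartheta$. There is a $\kappa$-conditioned quadratic instance with $d=8N$ and $z^*=0$, together with a linear isometry $x\mapsto z$ that maps trajectories of (4.6) to trajectories of (2.1) with the same schedule. The map $x\mapsto\omega$ is injective.*

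*Proof.* See App. A.4. ∎

**Theorem 6 (Fundamental Limit).** *For every $B\ge1$ and $\kappa\ge CB^8$, there are a $\kappa$-conditioned quadratic instance and an initial point such that every admissible schedule satisfies*

$$\log\frac{|z^T|}{|z^0|}\ge\frac c{B^4}\sum_{k<T}\Big(1-\frac{\|q^k\|^2}{2B^2}\Big)-C\qquad\text{for all }T.\tag{4.7}$$

*Proof.* Since $1-\vartheta^2<4/\sqrt\kappa$, the matrix of Lemma 4 satisfies the hypothesis of Lemma 5. ∎

We can now state the trade-off. A controller has *tolerance $B$ up to time $T$* if $\mathbb E\|q^k\|^2\le B^2$ for all $k\le T$ on every instance. Let $\mathcal A(B,T)$ be the infimum, over such controllers, of the worst-case ratio $\mathbb E|z^T|_p^2/|z^0|_p^2$ over instances and initial points. Controllers may be randomized and may know the instance.

**Corollary 7 (Quartic Law).**

1. *For $B\ge C$ and all $T$,*
$$c\,e^{cT/B^4}\le\mathcal A(B,T)\le2e^{CT/B^4}.$$
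2. *Alg. 1 achieves root-mean-square rate error $O(T^{-3/4}\sqrt{\log T})$, with almost sure convergence and uniformly bounded amplification. No controller whose root-mean-square rate error is $o(T^{-3/4})$, uniformly over instances, has uniformly bounded amplification.*
3. *Let $\kappa\ge C$. On $\kappa$-conditioned instances, Alg. 1 achieves tolerance $C\kappa^{1/8}$ for all time, together with*
$$\mathbb E|z^k|_p^2\le3e^{-\underline pk/(64\sqrt\kappa)}|z^0|_p^2.$$
*Every controller with tolerance $c\kappa^{1/8}$ for all time diverges exponentially, in mean square, on some such instance.*

*Proof.* Taking expectations in (4.7) and using Jensen's inequality gives the lower bounds in statements 1 and 3. It also gives the impossibility in statement 2, because a rate error of $o(T^{-3/4})$ means tolerance $o(T^{1/4})$ up to time $T$.

The upper bounds follow from Thm. 3 with the following epoch lengths.

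- For statement 1, take $\tau_j=\lfloor cB^2\rfloor$.
- For statement 2, take $\tau_j=\lceil C(j+2)\log^2(j+2)\rceil$. Then $\sum_j1/\tau_j<\infty$ and $\tau_j=O(\sqrt{t_j}\log t_j)$.
- For statement 3, take $\tau_j=\lceil C'\kappa^{1/4}\rceil$ with $C'$ large. For large $\kappa$ we have $\chi_j=\gamma\underline p\tau_j\le1$ and $C/\tau_j\le\chi_j/16$. ∎

Thus the $O(1/T)$ tracking of FedBack is compatible with acceleration, but its constant must grow as $\kappa^{1/8}$.

The FedBack law does not provide this slack. It sets $S_i^k=1$ exactly when $\|\omega^k-z_i^k\|\ge\delta_i^k$, where

$$\delta_i^{k+1}=\delta_i^k+K(L_i^k-p_i),\qquad L_i^{k+1}=(1-\alpha)L_i^k+\alpha S_i^k,$$

with $\delta_i^0=0$ and $L_i^0\in[0,1]$.

**Corollary 8 (FedBack Without a Penalty Condition).** *In the free regime, for every $\alpha\in(0,1)$ there is a strongly convex quadratic instance of (2.1) on which this law fails to drive $\omega^k$ to the minimizer, for every gain $K>0$.*

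*Proof.* Use Thm. 6 with $B=\sqrt N(2+1/\alpha)$. Summing the two recursions gives $q_i^k=\delta_i^k/K+(L_i^k-L_i^0)/\alpha$.

Suppose $\omega^k\to0$. Then $z^k\to0$ by Lemma 5, so the trigger signals eventually lie in $[0,K)$. From then on, $q_i^k\ge1+1/\alpha$ forces $S_i^k=0$, and $q_i^k\le-1/\alpha$ forces $S_i^k=1$. Hence $\|q^k\|\le B$ for all large $k$. Then (4.7) gives $|z^k|\to\infty$, a contradiction. ∎

### 4.3 Global Convergence of Deterministic Control

For Alg. 2, define

$$\Phi^k=4|z^k-u^k|_p^2+\sum_iW_i^k(u_i^k,q_i^k).$$

Only the first term involves the unknown solution, and its next value does not depend on $S^k$. The trigger can therefore minimize the whole function without knowing the solution.

**Lemma 9 (Dissipation).** *Let $B_0\ge C$ and $\ell\le\min\{\gamma\underline p/8,\,B_k^{-2}/2\}$. Suppose that*

$$\|q^k\|_\infty\le B_k-\sqrt{B_k},\qquad\Phi^k\le5h_k/b.\tag{4.8}$$

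*Then $\|q^{k+1}\|_\infty<B_k$, all terms of $\Phi^{k+1}$ are nonnegative, and*

$$\Phi^{k+1}\le(1-2\ell)\Phi^k-\tfrac12|r^k|^2+160Nh_k/B_k^3.\tag{4.9}$$

*Proof.* See App. A.5. ∎

**Theorem 10 (Deterministic Control).** *Run Alg. 2 with $B_0\ge C$, under either of the following conditions:*

(a) $\ell=0$ *and* $\sum_kB_k^{-3}\le c$;

(b) $B_k\equiv B$ *and* $CB^{-3}\le\ell\le\min\{\gamma\underline p/8,\,B^{-2}/2\}$.

*Then, for all $k$,*

$$\|q^k\|_\infty<B_k,\qquad|z^k|_p^2\le7R^2(1-\ell)^k.$$

*In case (a), $\sum_k|r^k|^2\le10R^2$, and every accumulation point of $\omega^k$ is a minimizer.*

*Proof.* We prove (4.8) by induction. Initially, $q^0=0$ and $\Phi^0\le4R^2+2NbR^2/B_0\le\frac92R^2$. In case (a), summing (4.9) gives

$$\Phi^{k+1}+\tfrac12\sum_{l\le k}|r^l|^2\le5R^2.$$

In case (b), $160Nb/B^3\le5\ell$, so (4.9) gives $\Phi^{k+1}\le5h_{k+1}/b$. In both cases the barrier term yields

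$$\frac{B_{k+1}}{(B_{k+1}-\|q^{k+1}\|_\infty)^2}\le\frac5b\le1,$$

which completes the induction.

Under (4.8) we have $|\phi_{B_k}(q_i^k)|\le1/4$. Thus $\Phi^k\ge4|z^k-u^k|_p^2+|u^k|_p^2\ge\frac45|z^k|_p^2$. The final claim follows from boundedness of $z^k$ and continuity of $r$. ∎

In case (a), the choice $B_k=C(k+2)^{1/3}\sqrt{\log(k+2)}$ gives rate error $O(T^{-2/3}\sqrt{\log T})$. On $\kappa$-conditioned instances with large $\kappa$, case (b) allows $B=C\kappa^{1/6}$ and $\ell=\underline p/(32\sqrt\kappa)$. This gives deterministic $O(1/T)$ tracking together with accelerated convergence.

## 5. Conclusion

Feedback can make participation polynomially more regular than random sampling while preserving the convergence of ADMM. The optimal count error is $T^{1/4}$ on convex problems, up to a logarithm, and $\kappa^{1/8}$ on $\kappa$-conditioned ones. The positive results use only (2.2) and (2.3), so they apply to any splitting method with a firmly nonexpansive residual.

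The results concern convex losses, exact local solves and the unmodified iteration (2.1). We have not optimized the dependence on $N$ and $p$, and we report no experiments.

Two questions remain open. The lower bound uses client-specific penalty matrices, so tighter tracking may be possible when all clients share one scalar penalty. For deterministic triggers that do not know the instance, the optimal exponent of the count error lies between $1/4$ and $1/3$.

## Appendix A. Supporting Lemmas

Auxiliary symbols are local to each subsection.

### A.1 Proof of Lemma 1

The conditional expectation in (4.1) equals $|z^k|_\pi^2-2\langle r^k,z^k\rangle+|r^k|^2$, so (2.3) gives the first claim.

Let $F(z)_i=z_i-\pi_i'r_i(z)$. By (2.2), $F$ is nonexpansive in $|\cdot|_{\pi'}$, and it fixes $0$. Hence $|y^k|_{\pi'}$ is nonincreasing. We have

$$z_i^{k+1}=F(z^k)_i-(\pi_i-\pi_i')r_i^k-(S_i^k-\pi_i)r_i^k.$$

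The last term has conditional mean zero, and $\pi_i/\pi_i'\le2$. Therefore

$$
\begin{aligned}
\mathbb E\big[|z^{k+1}-y^{k+1}|_{\pi'}^2\,\big|\,z^k\big]
&\le\big(|z^k-y^k|_{\pi'}+\beta|r^k|\big)^2+2|r^k|^2\\
&\le(1+1/\tau)|z^k-y^k|_{\pi'}^2+2(1+\tau\beta^2)|r^k|^2.
\end{aligned}
$$

Iterating and using $(1+1/\tau)^\tau\le3$ proves (4.2). ∎

### A.2 Proof of Lemma 2

Set $\Phi_j=\mathbb E_jV_{j+1}+\frac34D_j$. Since $\pi^0=p$, we have $\Phi_0\le V_0$. By (4.3),

$$\tfrac34|z^{t_j}|_{\pi^j}^2\le\Phi_j\le\tfrac{10}9|z^{t_j}|_{\pi^j}^2,\qquad\text{so}\qquad\tfrac23V_j\le\Phi_j\le2V_j.$$

By (4.1),

$$D_j\ge(1-e^{-\gamma\underline p\tau_j})|z^{t_j}|_{\pi^j}^2\ge\tfrac12\chi_j\Phi_j.\tag{A.1}$$

Fix $j$. Abbreviate $\tau=\tau_{j+1}$, $\beta=\beta_{j+1}$ and $w_i=1/\pi_i^{j+1}-1/p_i$. The definitions give

$$\Phi_{j+1}=V_{j+1}+G-\tfrac14D_{j+1},\qquad G=\sum_iw_i\big(|z_i^{t_{j+1}}|^2-\mathbb E_{j+1}|z_i^{t_{j+2}}|^2\big).\tag{A.2}$$

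**Step 1: the correction is nearly centered.** With $e_j$ and $M_j$ from (4.4), let $s=\min\{\|e_j\|,\tau^{3/5}/2\}/\tau$. Then

$$\|\operatorname{sat}_{j+1}(e_j+M_j)-\operatorname{sat}_{j+1}(M_j)\|\le4\tau s.$$

Hoeffding's lemma gives $\mathbb E_j\|M_j\|^n\le C\tau^{n/2}$ for $n\le6$. Since $\mathbb E_jM_j=0$,

$$\|\mathbb E_j\operatorname{sat}_{j+1}(M_j)\|\le\mathbb E_j\big[\|M_j\|;\ \|M_j\|>\tau^{3/5}\big]\le\mathbb E_j\|M_j\|^6/\tau^3\le C.$$

Also, $\beta\le C(s+\|M_j\|/\tau)$, $\tau s^3\le1$, and $w_i=-(\pi_i^{j+1}-p_i)/p_i^2+O(\beta^2)$. Consequently,

$$\max_i|\mathbb E_jw_i|+\mathbb E_j[\beta^2(1+\tau\beta^2)]\le C(s+1/\tau).\tag{A.3}$$

**Step 2: dissipation absorbs the correlation.** Starting from $z^{t_j}$, run the mean iteration for $\tau_j$ steps with weights $\pi^j$, and call the result $y$. Continue for $\tau$ steps with weights $p$, and call the result $y'$. Both points are known at time $t_j$, and $|y'|_p\le|y|_p\le2\sqrt{V_j}$.

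Put $X=|z^{t_{j+1}}-y|_p^2+D_{j+1}$. Apply (4.2) in epoch $j$ with $\pi'=\pi^j$, and in epoch $j+1$ with $\pi'=p$. This gives

$$\mathbb E_jX\le7D_j+\mathbb E_jD_{j+1},$$

$$|z^{t_{j+1}}-y|_p^2+\mathbb E_{j+1}|z^{t_{j+2}}-y'|_p^2\le6(1+\tau\beta^2)X.$$

We replace the iterates in $G$ by $y$ and $y'$. Since $p_i|w_i|\le2\beta$, the Cauchy–Schwarz inequality yields

$$
\begin{aligned}
G-\sum_iw_i(|y_i|^2-|y_i'|^2)
&\le C\beta\sqrt{V_j(1+\tau\beta^2)X}+C\beta(1+\tau\beta^2)X\\
&\le X/28+C\beta^2(1+\tau\beta^2)V_j.
\end{aligned}
$$

The last step uses Young's inequality and the bound $\beta(1+\tau\beta^2)\le C\tau^{-1/5}$, which follows from saturation and is small for large $\tau_0$. By (A.3),

$$\mathbb E_jG\le\tfrac14(D_j+\mathbb E_jD_{j+1})+C(s+1/\tau_j)V_j.$$

Substituting in (A.2), we obtain a constant $C_1$ such that

$$\mathbb E_j\Phi_{j+1}\le(1+C_1s+C_1/\tau_j)\Phi_j-\tfrac12D_j.\tag{A.4}$$

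**Step 3: saturation.** Define $\Lambda_j=\|e_j\|/\tau_{j+1}$ and $\Psi_j=e^{C_1\Lambda_j}\Phi_j$. The stated bounds on $\Psi_j$ follow from those on $\Phi_j$.

Let $\mathcal B=\{\|M_j\|>\tau_j^{3/5}/2\}$. We have $\|e_{j+1}\|\le(\|e_j\|+\|M_j\|-\tau^{3/5})_+$ and $\|M_j\|\le\sqrt N\tau_j$. Hence

$$\Lambda_{j+1}\le\Lambda_j-s+\sqrt N\,\mathbf 1_{\mathcal B}.$$

To bound the contribution of $\mathcal B$, tilt the law of epoch $j$ by the density proportional to $\exp(\pm M_{j,i}/\sqrt{\tau_j})$. The draws remain i.i.d., and their means change by a factor between $1/e$ and $e$. Applying (4.1) under the tilted law, and Hoeffding's lemma to the normalizing constant, gives

$$\mathbb E_j\big[V_{j+1}\exp(\pm M_{j,i}/\sqrt{\tau_j})\big]\le CV_j.$$

On $\mathcal B$, one of these $2N$ exponentials exceeds $\exp(\tau_j^{1/10}/(2\sqrt N))$. Thus $\mathbb E_j[\Phi_{j+1};\mathcal B]\le C\Phi_j/\tau_j$. Together with (A.4),

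$$
\begin{aligned}
\mathbb E_j\Psi_{j+1}
&\le e^{C_1(\Lambda_j-s)}\big[(1+C_1s+C/\tau_j)\Phi_j-\tfrac12D_j\big]\\
&\le(1+C/\tau_j)\Psi_j-\tfrac12e^{C_1(\Lambda_j-s)}D_j.
\end{aligned}
$$

The subtracted term is at least $D_j/2$, since $s\le\Lambda_j$. It is also at least $\chi_j\Psi_j/8$, by (A.1) and because $e^{-C_1s}\ge1/2$ for large $\tau_0$. ∎

### A.3 Proof of Lemma 4

Let $\varepsilon,\mu>0$ be small, and set

$$\nu=\varepsilon\mu,\qquad g=(1+\mathrm i)\mu,\qquad\zeta=\mathrm i\nu+5\nu^2/\underline p.$$

The constants in $O(\cdot)$, and the constants $C$ before $\varepsilon$ is fixed, do not depend on $\varepsilon$ or $\mu$.

For each of the $N$ cyclically adjacent pairs of clients, give each member one complex coordinate. Every client then owns four real coordinates. Let $A$ be the direct sum of the following maps, written for the pair $(1,2)$:

$$(Ax)_1=\frac\zeta{p_1}x_1+g(x_1-x_2),\qquad(Ax)_2=\frac\zeta{p_2}x_2+g(x_2-x_1).$$

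For one pair and small $\mu$,

$$\operatorname{Re}(x^*Ax)=\frac{5\nu^2}{\underline p}\sum_i\frac{|x_i|^2}{p_i}+\mu|x_1-x_2|^2,$$

$$\|Ax\|^2\le\frac{4\nu^2}{\underline p}\sum_i\frac{|x_i|^2}{p_i}+8\mu^2|x_1-x_2|^2.$$

Hence $\|I-2A\|^2\le1-4\nu^2$. We initialize all complex coordinates at $1$.

**Step 1: logarithmic coordinates.** Consider one pair, and let a superscript $+$ denote the next round. Define

$$\sigma=S_1+S_2,\qquad\xi=\frac{S_1}{p_1}-\frac{S_2}{p_2},$$

$$v=\frac{\mathrm i}\nu(\log x_1-\log x_2),\qquad Y=\frac{\log|x_1|}{p_1}+\frac{\log|x_2|}{p_2}.$$

Here $\log x_i$ is the sum of the principal logarithms of the factors applied to $x_i$ so far. Initially $v=Y=0$.

We claim that $\mu|v|\le4/\underline p$ in every round. Assume this in the current round, so that $\nu|v|\le1$ for small $\varepsilon$. When client 1 or client 2 participates, its coordinate is multiplied by

$$1-\zeta/p_1-g(1-e^{\mathrm i\nu v})\qquad\text{or}\qquad1-\zeta/p_2-g(1-e^{-\mathrm i\nu v}),$$

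respectively. These factors are within $1/2$ of $1$. Their logarithms are $-\mathrm i\nu(1/p_1-gv)$ and $-\mathrm i\nu(1/p_2+gv)$, up to $O(\nu^2(1+\mu|v|^2))$. Therefore

$$v^+=(1-\sigma g)v+\xi+\sigma O\big(\varepsilon\mu(1+|v|)\big),\tag{A.5}$$

$$Y^+=Y-\nu\xi\operatorname{Im}(gv)+\sigma O\big(\nu^2(1+\mu|v|^2)\big).\tag{A.6}$$

We have $|1-\sigma g|\le1-\sigma\mu/2$ and $|\xi|\le\sigma/\underline p$. Thus

$$|v^+|\le\frac4{\underline p\mu}-\sigma\Big(\frac1{\underline p}-O(\varepsilon)\Big),$$

which proves the claim for small $\varepsilon$.

**Step 2: growth of the amplitude.** Squaring (A.5) as a complex number gives

$$(v^+)^2-v^2=2\xi v+\xi^2+\sigma O\big(\mu(1+|v|^2)\big).$$

Use this to eliminate $\xi v$ from (A.6). With $\tilde Y=Y+\frac\nu2\operatorname{Im}(gv^2)$, we obtain

$$\tilde Y^+-\tilde Y\ge\nu\mu\Big[\tfrac12\xi^2-C\sigma(\varepsilon+\mu+\mu|v|^2)\Big].\tag{A.7}$$

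Step 1 also gives $|\tilde Y-Y|\le C$.

**Step 3: the count error controls $v$.** The quantity $Q=q_1/p_1-q_2/p_2$ satisfies $Q^+=Q+\xi$. For $h=v-Q$ and small $\varepsilon$, (A.5) gives

$$|h^+|\le(1-\sigma\mu/4)|h|+C\sigma\mu(1+|Q|).$$

By convexity of the square,

$$|h^+|^2\le(1-\sigma\mu/4)|h|^2+C\sigma\mu(1+Q^2).$$

Summing from $h^0=0$ yields

$$\sum_{k<T}\sigma^k|v^k|^2\le C\sum_{k<T}\sigma^k(1+\|q^k\|^2).\tag{A.8}$$

**Step 4: summation over pairs.** The value $\xi$ vanishes for all pairs only if $S_i/p_i$ is independent of $i$. In both regimes this forces $S=0$. Since $\mathcal S$ is finite, $\sum_{\rm pairs}\xi^2\ge c\sum_iS_i$ on $\mathcal S$. Moreover, for $T\ge1$,

$$\sum_{k<T}\sum_iS_i^k\ge(T-1)\sum_ip_i-\sqrt N\big(\mu\|q^{T-1}\|^2+1/\mu\big).$$

Sum (A.7) over pairs and rounds, and insert (A.8). Fix $\varepsilon$ and $\mu_0$ small enough that the terms $C\sigma(\varepsilon+\mu)$ are absorbed by the terms $\xi^2/4$ for all $\mu\le\mu_0$. For constants $c_2,C_2>0$, we get

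$$\sum_{\rm pairs}Y^T\ge\varepsilon\mu^2\sum_{k<T}\big(c_2-C_2\mu\|q^k\|^2\big)-C.$$

The left side is at most $(\sum_i2/p_i)\log\|x^T\|$, and $\|x^0\|^2=2N$. Choosing $\mu=B^{-2}\min\{\mu_0,\,c_2/(2C_2)\}$ proves the lemma. ∎

### A.4 Proof of Lemma 5

Put $U=I-2A$. On $\mathbb R^{8N}=\mathbb R^{4N}\times\mathbb R^{4N}$, define the symmetric maps

$$\Sigma(x,x')=\vartheta^{-1}(U^\top x',Ux),\qquad J(x,x')=(x',x).$$

Since $\|\Sigma\|<1$, the matrix $G=(I+\Sigma)/2$ satisfies $0\prec G\prec I$. Let $\Pi_i$ project onto the coordinates of client $i$ in both factors. Then $\sum_i\Pi_i=I$, and $\Pi_i$ commutes with $J$. Set

$$F_i=\Pi_iG^{1/2}+(N-1)^{-1/2}(I-\Pi_i)(I-G)^{1/2}.$$

Direct multiplication gives $\sum_iF_i^\top F_i=I$. If $F_iy=0$, then $G^{1/2}y$ is orthogonal to $(I-G)^{1/2}y$. Since $G^{1/2}(I-G)^{1/2}\succ0$, this forces $y=0$. Thus each $F_i$ is invertible.

Define

$$P_i=F_i^\top F_i,\qquad f_i(\theta)=\tfrac12(F_i\theta)^\top H_iF_i\theta,\qquad H_i=(I-\vartheta J\Pi_i)(I+\vartheta J\Pi_i)^{-1}.$$

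The matrix $H_i$ is symmetric with eigenvalues in $\{\kappa^{-1/2},1,\kappa^{1/2}\}$. The instance is therefore $\kappa$-conditioned, with $z^*=0$.

Given $x$, let $\bar x=(x,0)$ and $z_i=F_i^{-1}\Pi_i\bar x$. Then $|z|=\|x\|$ and $\omega=\sum_iF_i^\top\Pi_i\bar x=G^{1/2}\bar x$, which is injective in $x$. Since $(I+H_i)^{-1}=(I+\vartheta J\Pi_i)/2$,

$$
\begin{aligned}
F_ir_i(z)&=F_i\omega-\tfrac12(I+\vartheta J\Pi_i)(2F_i\omega-\Pi_i\bar x)\\
&=\tfrac12\Pi_i(\bar x-\vartheta J\Sigma\bar x)=\Pi_i(Ax,0).
\end{aligned}
$$

Thus (2.1) preserves this parametrization and reduces to (4.6). ∎

### A.5 Proof of Lemma 9

Drop the index $k$, and let $\Delta=B-\|q\|_\infty\ge\sqrt{B_0}$. We choose $b$ large first and $B_0$ large afterwards. The constants $C$ below do not depend on either.

Let $\Omega_i(\cdot)=1/(p_i(3/4-\phi_B(\cdot)))$. Within distance one of $q_i$,

$$|\phi_B|\le C/\Delta\le\tfrac14,\qquad\Omega_i\ge1,\qquad|\Omega_i'|\le C/\Delta^2,\qquad|\Omega_i''|\le C/\Delta^3.$$

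In particular, $|u|^2\le\Phi\le5h/b$.

Write $\phi_i=\phi_B(q_i)$, $n=1/(1-\bar\phi)$ and $\pi_i=np_i(1-\phi_i)$. Then

$$\pi_i-p_i=-np_i(\phi_i-\bar\phi)=O(1/\Delta),\qquad\Omega_i(q_i)(\pi_i-\eta_i)=n=1+O(1/\Delta).$$

We have $\pi\in(0,1)^N$, and $\sum_i\pi_i=m$ in the capped regime. Hence some random $S\in\mathcal S$ has mean $\pi$.

With $\tilde u=(1-2\ell)u$, the vector $z_i^+-u_i^+=z_i-\tilde u_i-\eta_ir_i$ does not depend on $S$. With $B$ and $h$ held fixed, the trigger therefore makes the next value of $\Phi$ no larger than its expectation under this random choice. We bound that expectation.

**Step 1: the quadratic terms.** Let $E=4|z-u|_p^2+\sum_i\Omega_i(q_i)|u_i|^2$. By convexity, replacing $u$ with $\tilde u$ gives a value of at most

$$(1-2\ell)E+8\ell|z|_p^2\le(1-2\ell)E+\gamma|z|^2.$$

With the weights $\Omega_i$ frozen, the terms $\langle r_i,\tilde u_i\rangle$ cancel in the remaining expected change, which equals

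$$-2n\langle r,z\rangle+n\sum_i\Big(\pi_i+\frac{\pi_i(1-\pi_i)}{\pi_i-\eta_i}\Big)|r_i|^2.$$

The coefficient in parentheses is at most $4/3+C/\Delta$.

The change of $\Omega_i$ is $O(\Delta^{-2})$, and its mean is $O(\Delta^{-3})$. Also, $\big||u_i^+|^2-|\tilde u_i|^2\big|\le2|u_i||r_i|+|r_i|^2$. Changing the weights therefore costs at most $C(|u|^2/\Delta^3+|r|^2/\Delta)$ in expectation. By (2.3), for large $b$ and $B_0$,

$$\mathbb EE^+\le(1-2\ell)E-\tfrac12|r|^2+h/\Delta^3.\tag{A.9}$$

**Step 2: the barrier.** Let $\Psi=\sum_i\psi_B(q_i)$ and $\psi_i'=\psi_B'(q_i)$. Taylor's theorem gives

$$\mathbb E\Psi^+-\Psi\le-n\Gamma+7NB/\Delta^4,\qquad\Gamma=\sum_ip_i\psi_i'(\phi_i-\bar\phi).$$

Both $\psi_B'$ and $\phi_B$ are odd and increasing. In the free regime every term of $\Gamma$ is nonnegative. In the capped regime,

$$\Gamma=\frac1m\sum_{i<j}p_ip_j(\psi_i'-\psi_j')(\phi_i-\phi_j),$$

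and again every term is nonnegative. Since $\sum_iq_i=0$ there, a coordinate of largest magnitude can be paired with one that is zero or has the opposite sign. In both regimes, with $q_*=\|q\|_\infty$,

$$\Gamma\ge(\underline p^2/N)\,\psi_B'(q_*)\phi_B(q_*).$$

If $q_*\ge B/2$, then $\psi_B'(q_*)\phi_B(q_*)\ge aB/\Delta^4$, and so $n\Gamma\ge10NB/\Delta^4$. Otherwise $10NB/\Delta^4\le160N/B^3$. Since $\Psi\le2NB/\Delta^2$, in either case

$$\mathbb E\Psi^+-\Psi\le-\frac{3NB}{\Delta^4}+\frac{160N}{B^3}\le-\frac1{\Delta^3}-\frac\Psi{B^2}+\frac{160N}{B^3}.$$

Multiply by $h$, add (A.9), and use $2\ell\le B^{-2}$. This proves (4.9) with $B$ and $h$ held fixed.

**Step 3: updating the parameters.** The bound just proved gives $|u^+|^2\le6h/b$ for large $B_0$. Clearly $\|q^+\|_\infty\le\|q\|_\infty+1<B$. For any $B'\ge B$, let $\Delta_i=B'-|q_i^+|$. At $q_i^+$ we have

$$|\phi_{B'}|\le\tfrac14,\qquad\partial_{B'}\psi_{B'}\le-\Delta_i^{-2},\qquad|\partial_{B'}\Omega_i|\le C\Delta_i^{-2}.$$

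Thus all terms remain nonnegative, and for large $b$, increasing $B$ to $B_{k+1}$ does not increase any $W_i$. Neither does decreasing $h$ to $h_{k+1}$. This proves (4.9). ∎
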